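# Optimal size and depth of SDEONets for stochastic differential equations with Hölder coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDEONet of Eigel and Miranda is a deep operator network that maps the Haar coefficients of a Brownian motion to the solution of a stochastic differential equation (SDE). We determine how small it can be, in the worst case over four Hölder classes of autonomous equations driven by $d$-dimensional noise. The networks use the ReLU activation and may have skip connections and arbitrary real weights. For every depth budget $L$ above a polylogarithmic threshold, the optimal size for $L^2$ accuracy $\varepsilon$ is
$$\varepsilon^{-2}+\varepsilon^{-d/(2\beta)}+\varepsilon^{-d/\beta}/L$$
up to logarithmic factors. If the drift and the diffusion coefficient are $C^s$ with $s\ge1$, then $\beta=s$. In Langevin equations the noise lowers the cost. A bounded $C^r$ force gives $\beta=r+1$ in the overdamped case ($r>0$) and $\beta=r+\frac12$ in the underdamped case ($r\ge1$). For $\beta>1$ the term $\varepsilon^{-2}$ carries no logarithm, and size $O(\varepsilon^{-2})$ is attainable at polylogarithmic depth if and only if $d\le2\beta$.

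## 1 Introduction

The strong solution of an SDE is a function of the driving Brownian path, which makes it a natural target for operator learning. Eigel and Miranda [EM] adapted the DeepONet [LJP] to this task. In their SDEONet, a branch net reads $m$ Haar coefficients of the path, a trunk net produces $p$ functions of time, and the two outputs are paired. Their analysis emulates a truncated Wiener chaos expansion. Its leading error term has order $(1/(q+1)!+1/l)^{1/2}$ with $\binom{q+l}{q}\le p$. It therefore certifies accuracy $\varepsilon$ only at a size that grows faster than every power of $1/\varepsilon$. They also suggest, on the basis of a five-dimensional Langevin experiment, that the architecture may avoid the curse of dimensionality.

This paper asks what the architecture can achieve at best. A network has two expenses. It must read about $\varepsilon^{-2}$ Brownian coefficients, and it must store the drift and the diffusion coefficient. A direct emulation of a time-stepping scheme pays the product of the two. We show that the true cost is their sum, and that the second expense depends on how the noise enters the equation.

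Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$. We consider
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0,\tag{1.1}$$
in $\mathbb R^d$. We also consider the second-order Langevin equation from which the experiment in [EM, Section 5.2] is derived,
$$dQ_t=P_t\,dt,\qquad dP_t=(F(Q_t)-P_t)\,dt+dW_t,\qquad X=(Q,P),\quad X_0=0.\tag{1.2}$$
Fix $K\ge2$. To each of the following classes we assign an *effective smoothness* $\beta$.

| Class | Equation | Conditions | $\beta$ |
|---|---|---|---|
| (G) general, $s\ge1$ | (1.1) | $\lVert\mu\rVert_{C^s},\lVert\sigma\rVert_{C^s}\le K$ | $s$ |
| (E) elliptic, $r>0$, $s\ge1$ | (1.1) | $\lVert\mu\rVert_{C^r},\lVert\sigma\rVert_{C^s}\le K$, $\sigma\sigma^\top\ge \mathrm{Id}/K$ | $\min(r+1,s)$ |
| (O) overdamped, $r>0$ | (1.1) | $\mu=-\nabla V$, $\lVert\mu\rVert_{C^r}\le K$, $\sigma=\mathrm{Id}$ | $r+1$ |
| (U) underdamped, $r\ge1$ | (1.2) | $F=-\nabla V$, $\lVert F\rVert_{C^r}\le K$ | $r+\frac12$ |

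As in [EM], errors are measured in the norm $\|X\|^2=\int_0^1\mathbb E|X_t|^2dt$. Let $S(\varepsilon,L)$ be the least $S$ such that every equation in the class has an SDEONet with size at most $S$, depth at most $L$ and error at most $\varepsilon$. Size counts all nodes and edges (Definitions 3.1 and 3.7).

The contributions are the following.

- We prove upper and lower bounds for $S(\varepsilon,L)$ that match up to logarithms, from polylogarithmic to unrestricted depth.
- We show that, in terms of network size, the noise is worth one derivative of the force in the overdamped equation and half a derivative in the underdamped equation.
- For $\beta>1$ and $d\le2\beta$, we construct networks of polylogarithmic depth that reach the optimal error order $m^{-1/2}$ with a bounded number of weights per input.

**Theorem 1.1 (Optimal size of SDEONets).** *Fix one of the four classes, and put $\kappa=d/\beta$ and $\Lambda=\log_2(1/\varepsilon)$. There are $c,C>0$ such that the following holds for all sufficiently small $\varepsilon$.*

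*(i) For every $L\in[1,\infty]$,*
$$S(\varepsilon,L)\ \ge\ c\,\varepsilon^{-2}+\Lambda^{-C}\Big(\varepsilon^{-\kappa/2}+\frac{\varepsilon^{-\kappa}}{L}\Big).$$

*(ii) If $\beta>1$, then for every $L\in[\Lambda^C,\infty]$,*
$$S(\varepsilon,L)\ \le\ C\,\varepsilon^{-2}+\Lambda^{C}\Big(\varepsilon^{-\kappa/2}+\frac{\varepsilon^{-\kappa}}{L}\Big).$$
*If $\beta=1$, this bound holds with $\Lambda^C\varepsilon^{-2}$ as its first term.*

**Corollary 1.2 (Critical dimensions).** *Let $\beta>1$. Size $O(\varepsilon^{-2})$ is attainable over the class at polylogarithmic depth if and only if $d\le2\beta$. At unrestricted depth it is attainable if $d<4\beta$ and unattainable if $d>4\beta$.*

For bounded Lipschitz forces and polylogarithmic depth, the critical dimension is thus $4$ in class (O) and $3$ in class (U). For class (O) with $r=1$ and $d=5$, the optimal size at polylogarithmic depth is $\varepsilon^{-5/2}$, and the least depth that permits size $O(\varepsilon^{-2})$ is $\varepsilon^{-1/2}$, both up to logarithms. Since $\kappa$ is proportional to $d$, no SDEONet avoids the curse of dimensionality on these classes. This is compatible with the experiments in [EM], whose coefficients are affine (see Corollary 4.6).

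Many expression rate bounds for differential equations insert one copy of a coefficient network into each Euler step [GHJZ, GS, Mü]. In class (G), with the coefficient networks of [YZ], that method gives size $\varepsilon^{-2-d/(2s)}$ up to logarithms, at depth of order at least $\varepsilon^{-2}$. Neural SDEs [KPT] approximate the coefficients and leave the integration outside the network. Recent operator networks use chaos expansions [SLH, KLS] or, for controlled ODEs, Fourier layers [ZRS]. The lower bounds in [LS] concern much larger classes of operators. The order $m^{-1/2}$ for approximating a path from $m$ Brownian values is classical [HMR]. The closest model for Theorem 1.1 is the size–depth diagram of [YZ] for a single Hölder function. We know of no earlier matching size–depth bounds for SDE solution operators.

The proofs borrow several ideas. The gain of one derivative comes from the Zvonkin transform [Zv, Ve], in the resolvent form of [FGP]. The gain of half a derivative is a probabilistic counterpart of velocity averaging [GLPS]. Picard iteration is a standard way to parallelise over time [ACV], and level-dependent precision in the Lévy–Ciesielski expansion is used in [GHMR]. Sharing work between evaluations of one function goes back to [Uh, Pa]. Lower bounds through packing and pseudo-dimension follow [AFGM].

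Section 2 reduces the four classes to a common form, and Section 3 collects the network constructions. The upper bound is proved in Section 4 and the lower bound in Section 5. The longer proofs are in Appendix A.

## 2 SDEs and regularisation by noise

### 2.1 Definitions and notation

Write $s=n+\xi$ with $n\in\mathbb N_0$ and $\xi\in(0,1]$. The norm $\|f\|_{C^s}$ is the maximum, over all entries of $f$, of the supremum norms of the derivatives of order at most $n$ and the $\xi$-Hölder constants of those of order $n$. In particular, $C^1$ means bounded and Lipschitz. All four classes have unique strong solutions [Ve].

The constants $c,C>0$ depend only on the class and may change from line to line, and $\varepsilon$ is always sufficiently small. We write $O_2(a)$ for a random variable with $L^2(\Omega)$ norm at most $Ca$, uniformly in time. An *$h$-cube* is a set $hk+[0,h)^d$ with $k\in\mathbb Z^d$.

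A dyadic interval $I\subset[0,1]$ of level $l$ has length $2^{-l}$, left half $I^-$ and right half $I^+$. Let $W_I$ be the increment of $W$ over $I$, and let $E_I$ be the hat function on $I$ with height $|I|^{1/2}/2$. The Haar coefficients $W_1$ and $G_I=|I|^{-1/2}(W_{I^-}-W_{I^+})$ are independent standard Gaussian vectors, and
$$W_t=tW_1+\sum_IG_IE_I(t),\qquad \int_0^1E_I^2\,dt=\frac{|I|^2}{12}.\tag{2.1}$$

### 2.2 Averaging along underdamped trajectories

Let $X=(Q,P)$ and $X'$ solve (1.2) with Lipschitz forces $F$ and $F'$. Gronwall's lemma gives
$$\sup_{t\le1}\mathbb E|X_t-X'_t|^2\le C\sup_{t\le1}\mathbb E\Big|\int_0^t(F-F')(Q_u)\,du\Big|^2.\tag{2.2}$$
The next lemma shows that an oscillating difference of forces largely cancels in this integral.

**Lemma 2.1 (Averaging).** *Let $(Q,P)$ solve (1.2) with $\|F\|_{C^1}\le C$, and let $h\le1/2$. If $g$ is bounded, measurable and has mean zero on every $h$-cube, then*
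$$\sup_{t\le1}\mathbb E\Big|\int_0^tg(Q_u)\,du\Big|^2\le C\|g\|_\infty^2\,h\log(1/h).$$

*Proof.* We may take $g$ scalar. Fix $0<u<t\le1$ and $y\in\mathbb R^d$, and put
$$q(v)=\frac{v^2(v-u)}{t^2(t-u)}\,y,\qquad 0\le v\le t.$$
Then $q(0)=q'(0)=q(u)=0$ and $q(t)=y$. The pair $(Q+q,P+q')$ solves (1.2) with the additional bounded adapted drift $k=q''+q'+F(Q)-F(Q+q)$, and
$$\int_0^t|k|^2dv\le \frac{C|y|^2}{t(t-u)^2}.$$
By Girsanov's theorem and Pinsker's inequality, the laws of $(Q_u,Q_t)$ and $(Q_u,Q_t+y)$ are at total variation distance at most $C|y|/(\sqrt t\,(t-u))$.

Girsanov's theorem also shows that $Q_t$ has a density. Hence the signed measure $B\mapsto\mathbb E[g(Q_u)\mathbf 1_B(Q_t)]$ has a density $\varphi$, and
$$\|\varphi-\varphi(\cdot-y)\|_{L^1}\le \frac{C\|g\|_\infty|y|}{\sqrt t\,(t-u)}.$$
Subtracting from $\varphi$ its mean on each $h$-cube does not change $\int g\varphi$. Therefore
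$$|\mathbb E[g(Q_u)g(Q_t)]|\le\|g\|_\infty h^{-d}\int_{[-h,h]^d}\|\varphi-\varphi(\cdot-y)\|_{L^1}\,dy\le\frac{C\|g\|_\infty^2h}{\sqrt t\,(t-u)}.$$
The left side is also at most $\|g\|_\infty^2$. It is thus at most $C\|g\|_\infty^2t^{-1/2}\min\{1,h/(t-u)\}$, and integration over $u<t$ gives the claim. ∎

### 2.3 A common form

Let $\bar d\in\{d,2d\}$ be the dimension of the state.

**Definition 2.2 (Admissible function).** A function $f:\mathbb R^{\bar d}\to\mathbb R$ is *$h$-admissible* if $|f(0)|\le C$ and $f(x)=f_0(x)+f_1(x_1,\dots,x_d)$, where:

- $f_0$ is linear, and $f_0,f_1$ are $C$-Lipschitz;
- on each $h$-cube, $f_1$ is uniformly within $C\varepsilon$ of a polynomial of degree at most $C$.

**Definition 2.3 (Admissible process).** Let $\varepsilon^2\le h\le1$, $1\le R\le\varepsilon^{-1/4}$ and $1\le\gamma\le3/2$. A process $X$ is *$(h,R,\gamma)$-admissible* if $X=\Psi(Z)$ with
$$dZ_t=\bar\mu(Z_t)\,dt+\bar\sigma(Z_t)\,dW_t,\qquad dX_t=\alpha_t\,dt+\rho(Z_t)\,dW_t,$$
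and the following conditions hold.

1. $Z_0$ is deterministic, $|Z_0|\le C$ and $\mathbb E|\alpha_t|^2\le C$.
2. The entries of $\bar\mu,\bar\sigma,\Psi,\rho$ are $h$-admissible.
3. $\mathbb P(|Z_t|>R)\le\varepsilon^4$ for all $t$.
4. If $\gamma>1$, then $\bar\mu=\bar\mu_1+\bar\mu_2$, where $\nabla\bar\mu_1$ and $\nabla\bar\sigma$ have $C^{\gamma-1}$ norm at most $C$, and $\bar\mu_2(Z_t)-\bar\mu_2(Z_u)=O_2(|t-u|)$.

The coefficients of $Z$ are Lipschitz, so $\mathbb E|Z_t|^q\le C_q$ and $\mathbb E|Z_t-Z_u|^q\le C_q|t-u|^{q/2}$ for all $q\ge2$. For $u\le t$, Itô's isometry then gives
$$\begin{aligned}Z_t-Z_u&=\bar\sigma(Z_u)(W_t-W_u)+O_2(t-u),\\ X_t-X_u&=\rho(Z_u)(W_t-W_u)+O_2(t-u).\end{aligned}\tag{2.3}$$

**Proposition 2.4 (Reduction).** *Let $h=(\varepsilon/\Lambda)^{1/\beta}$ and $\gamma=\min(\beta,3/2)$. The solution of every equation in the class is within distance $C\varepsilon$ of an $(h,\Lambda,\gamma)$-admissible process.*

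## 3 Deep operator networks

### 3.1 Neural networks

**Definition 3.1 (Network and circuit).** A *network* is a finite directed acyclic graph with lists of distinct input nodes and distinct output nodes. Each non-input node forms an affine function of its predecessors, with arbitrary real coefficients, and applies ReLU or the identity. The *size* is the number of nodes plus the number of edges. The *depth* is the length of a longest path. A *circuit* may also use the activation $\mathbf 1_{x\ge0}$.

*Remark 3.2.* As in [BHLM, YZ], edges may skip layers. The layered networks of [EM] are a special case, so the lower bounds apply to them. Conversely, identity channels turn a network of size $S$ and depth $L$ into a layered one with $O(SL)$ nonzero weights. For layered networks of polylogarithmic depth, counted by inputs and nonzero weights, Theorem 1.1 therefore gives the optimal size $\varepsilon^{-\max(2,d/\beta)}$ up to logarithms.

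Circuits are only an intermediate device. Replace each threshold by $\operatorname{ReLU}(1+x/\eta)-\operatorname{ReLU}(x/\eta)$. For each fixed input, all node values are unchanged once $\eta$ is small enough. Hence, for a random input, a circuit agrees with some network of comparable size and depth with probability as close to one as we wish.

**Lemma 3.3 (Products).** *For $0<\delta\le1/2$ there is a network $(x,y)\mapsto x\times_\delta y$ of size $O(\log(1/\delta))$ that is odd in each variable and satisfies*
$$|x\times_\delta y|\le1/\delta,\qquad|x\times_\delta y-xy|\le\delta(1+x^4+y^4)\qquad(x,y\in\mathbb R).$$

*Proof.* By [Ya, Proposition 2], a network $\mathrm{sq}:[0,1]\to[0,1]$ of this size approximates $x^2$ within $\delta^2/2$. The even function $q(x)=\delta^{-1}\mathrm{sq}(\min\{\sqrt\delta|x|,1\})$ satisfies $|q(x)-x^2|\le\delta/2+\delta x^4$. Put $x\times_\delta y=q(\frac{x+y}2)-q(\frac{x-y}2)$. ∎

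### 3.2 Evaluation at many points

The branch net has to evaluate the same coefficient at many times. We first recall the usual way of routing data by sorting.

**Lemma 3.4 (Routing).** *Consider at most $n$ records, each consisting of an integer key and a real value, and at most $n$ requested keys. Suppose that all keys and values lie in a known bounded interval. A circuit of size $O(n\log^2 2n)$ and depth $O(\log^2 2n)$ returns to each request the value of the first record with that key, or $0$ if there is none.*

The next lemma combines routing with bit extraction [BMM], random bucketing as in batch codes [IKOS], Chinese remainder encoding as in [GKL], and remainder trees [BM].

**Lemma 3.5 (Table lookup).** *Let $N,M,D\le2^b$ be positive integers, with $b\in\mathbb N$. Let $\mathsf T$ be a table of $M$ integers in $[0,2^b)$, and let $\xi_1,\dots,\xi_N$ be random addresses with any joint law. There is a circuit of size $C(N+D+M/D)b^3$ and depth $CDb^2$ that returns $(\mathsf T(\xi_n))_{n\le N}$ with probability at least $1-2^{-b}$.*

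Let $h,R$ be as in Definition 2.3. Let $\pi$ be the projection onto $[-C_0R,C_0R]^{\bar d}$, where $C_0$ is a constant.

**Corollary 3.6.** *For each $h$-admissible $f$ there is a Borel function $\tilde f$ with*
$$|\tilde f|\le CR,\qquad|\tilde f(y)-f(x)|\le C(\varepsilon+|y-x|+|x-\pi x|)\quad\text{for all }x,y,\tag{3.1}$$
*and the following property. Let $N\le2\varepsilon^{-2}$ and $D\le\varepsilon^{-d}$, and let $y_1,\dots,y_N$ be any random points. Then a circuit of size $\Lambda^C(N+D+(R/h)^d/D)$ and depth $\Lambda^CD$ returns $(\tilde f(y_n))_{n\le N}$ with probability at least $1-\varepsilon^{11}$.*

*Proof.* The first $d$ coordinates of $\pi y$ lie in one of $O((R/h)^d)$ many $h$-cubes. Binary search finds the cube and the local coordinate $z\in[0,1)^d$ in $O(\Lambda)$ steps.

In the variable $z$, the polynomial of Definition 2.2 has coefficients of size $O(R)$, by equivalence of norms. Round them to multiples of $\varepsilon$. They can then be stored in a bounded number of tables with entries of $O(\Lambda)$ bits, and read by Lemma 3.5.

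Using $\times_{\varepsilon^2}$, form the monomials and multiply them by the coefficients. This causes an error $O(\varepsilon^2R^4)=O(\varepsilon)$. Add $f_0(\pi y)$, and let $\tilde f(y)$ be the result when the lookups are correct. Then $|\tilde f(y)-f(\pi y)|\le C\varepsilon$. Since $f$ and $\pi$ are Lipschitz, (3.1) follows. ∎

### 3.3 SDEONet architecture

**Definition 3.7 (SDEONet, after [EM]).** Let $m=2^k$. The encoder $G$ lists $W_1$ and the $G_I$ of level less than $k$. A branch net $\mathcal A$ maps $G\in\mathbb R^{md}$ to $p$ vectors in $\mathbb R^{\bar d}$, and a trunk net $\tau$ maps $t$ to $\mathbb R^p$. Both are networks. The SDEONet is
$$\mathcal N_t=\sum_{j=1}^p\tau_j(t)\,\mathcal A_j(G).$$
Its size is the sum of the sizes of $\mathcal A$ and $\tau$, and its depth is the larger of their depths.

Placing the vector index in the trunk net, as [EM] does, changes the size by at most a constant factor.

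## 4 Convergence analysis

The upper bound follows from a single statement about admissible processes.

**Proposition 4.1.** *Let $X$ be $(h,R,\gamma)$-admissible and let $1\le D\le\varepsilon^{-d}$ be an integer. There is an SDEONet with $\|X-\mathcal N\|\le C\varepsilon$, depth at most $\Lambda^CD$ and size at most*
$$C\varepsilon^{-2}+\Lambda^C\big(\varepsilon^{-2/\gamma}+D+(R/h)^d/D\big).$$

*Proof of Theorem 1.1(ii).* In Proposition 2.4 we have $(R/h)^d\le\Lambda^C\varepsilon^{-\kappa}$. Apply Proposition 4.1 with $D=\min\{\lceil\varepsilon^{-\kappa/2}\rceil,\lfloor L/\Lambda^C\rfloor\}$, and then replace $\varepsilon$ by $\varepsilon/C$. If $\beta>1$, then $\gamma>1$, so $\Lambda^C\varepsilon^{-2/\gamma}\le\varepsilon^{-2}$. ∎

The construction uses two time grids. Choose powers of two
$$m=2^k\in[\varepsilon^{-2},2\varepsilon^{-2}),\qquad N\in[\varepsilon^{-2/\gamma},2\varepsilon^{-2/\gamma}),$$
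and put $H=1/N$ and $t_n=nH$. Then $1/m\le H\le\varepsilon$ and $H^\gamma\le\varepsilon^2$. Let $\mathcal I_n$ be the set of dyadic subintervals of $[t_n,t_{n+1}]$ of level less than $k$.

The coefficients of the equation are evaluated only on the coarse grid. Products attached to an interval of level $l<k$ are computed with the low precision $\delta_l=2^{l-k}$. A bounded number of products per interval then has total cost
$$C\sum_{l<k}2^l(k-l)\le Cm.\tag{4.1}$$

### 4.1 Auxiliary results

All increments $W_I$ of level at most $k$ are obtained from $W_{I^\mp}=\frac12(W_I\pm|I|^{1/2}G_I)$, with size $O(m)$ and depth $O(\Lambda)$. We also need the iterated integrals
$$A_n^{ij}=\int_{t_n}^{t_{n+1}}(W^i_t-W^i_{t_n})\,dW^j_t.$$

**Lemma 4.2 (Iterated integrals in linear size).** *A network of size $O(m)$ and depth $O(\Lambda)$ computes from $G$ centred matrices $\tilde A_n$, $n<N$. Each depends only on the increments of $W$ in $[t_n,t_{n+1}]$, and*
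$$\mathbb E|\tilde A_n-A_n|^2\le CH/m,\qquad\mathbb E|\tilde A_n|^2\le CH^2,\qquad|\tilde A_n|\le Cm.$$

*Proof.* Repeated bisection gives
$$A_n^{ij}=\sum_{I\in\mathcal I_n}W^i_{I^-}W^j_{I^+}+B_n^{ij},$$
where $B_n^{ij}$ is the sum of the iterated integrals over the $Hm$ subintervals of length $1/m$. Its second moment is $H/(2m)$. Omit it, and replace each term of level $l$ by
$$|I|\cdot\big(|I|^{-1/2}W^i_{I^-}\big)\times_{\delta_l}\big(|I|^{-1/2}W^j_{I^+}\big).$$
The two factors are independent and symmetric, so the replacement is centred by oddness. Errors on the same level are independent. Their sum has variance at most $CH2^l4^{-l}\delta_l^2=CH2^{l-2k}$, and summing the square roots over $l<k$ gives the first bound.

The second bound follows because $1/m\le H$, and the third because $|x\times_\delta y|\le1/\delta$. The size is given by (4.1). ∎

### 4.2 Truncation error

Let $\phi_0,\dots,\phi_N$ be the nodal hat functions of the coarse grid, and set
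$$X^m_t=\sum_{n=0}^N\Psi(Z_{t_n})\phi_n(t)+\sum_{n<N}\sum_{I\in\mathcal I_n}\rho(Z_{t_n})G_IE_I(t).\tag{4.2}$$

**Lemma 4.3.** *We have $\|X-X^m\|\le C\varepsilon$.*

*Proof.* On $[t_n,t_{n+1}]$, subtract from $X$ and $W$ their linear interpolants. By (2.3), the first difference equals $\rho(Z_{t_n})$ times the second, up to $O_2(H)$. Expand the second difference by (2.1). The terms of level at least $k$ are independent of $Z_{t_n}$, and their sum is $O_2(m^{-1/2})$. ∎

### 4.3 Approximation error

Let $\bar\sigma_j$ be the columns of $\bar\sigma$ and $\Delta_n=W_{t_{n+1}}-W_{t_n}$. We use the derivative-free Milstein increment (compare [KP, Section 11.1])
$$\Xi_n(x)=\bar\mu(x)H+\bar\sigma(x)\Delta_n+\sum_{i,j}\Gamma_{ij}(x)A_n^{ij},\qquad\Gamma_{ij}(x)=\frac{\bar\sigma_j(x+\sqrt H\bar\sigma_i(x))-\bar\sigma_j(x)}{\sqrt H}.$$

Choose $C_0$ so that $\pi$ fixes $x$ and all $x+\sqrt H\bar\sigma_i(x)$ whenever $|x|\le R$. Let $\tilde\mu,\tilde\sigma,\tilde\Psi,\tilde\rho$ be the approximations from Corollary 3.6. Define $\tilde\Gamma$ and $\tilde\Xi_n$ by substituting $\tilde\mu,\tilde\sigma,\tilde A_n$ in the formulas above.

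The factors in $\tilde\Xi_n$ are Gaussian or bounded by a fixed power of $1/\varepsilon$. Computing the products with $\times_\delta$, for $\delta$ a sufficiently high power of $\varepsilon$, therefore gives a function $\hat\Xi_n$ with
$$\sup_y|\hat\Xi_n(y)-\tilde\Xi_n(y)|=O_2(\varepsilon H).\tag{4.3}$$
We solve the scheme at all times simultaneously by Picard iteration:
$$Y^0_n=Z_0,\qquad Y^{\nu+1}_n=Z_0+\sum_{n'<n}\hat\Xi_{n'}(Y^\nu_{n'}),\qquad Y_n=Y_n^{\lceil\Lambda\rceil}.\tag{4.4}$$

**Lemma 4.4.** *Each $Y_n$ is $\mathcal F_{t_n}$-measurable, and*
$$\mathbb E|\tilde\Psi(Y_n)-\Psi(Z_{t_n})|^2+\mathbb E|\tilde\rho(Y_n)-\rho(Z_{t_n})|^2\le C\varepsilon^2.$$

### 4.4 Reconstruction error

*Proof of Proposition 4.1.* The trunk net consists of the $p=m+1$ hat functions in (4.2). It has size $O(m)$ and bounded depth. The intended branch outputs are $\tilde\Psi(Y_n)$ for $\phi_n$, and $\tilde\rho(Y_n)G_I$ for $E_I$ with $I\in\mathcal I_n$. On level $l$, the scalar multiplications in $\tilde\rho(Y_n)G_I$ are replaced by $\times_{\delta_l}$.

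*Error.* With exact multiplications, the distance to $X^m$ is at most $C\varepsilon$. This follows from Lemma 4.4, since the $G_I$ with $I\in\mathcal I_n$ are independent of $\mathcal F_{t_n}$. Next, $R\le\varepsilon^{-1/4}$ implies
$$\mathbb E|\tilde\rho(Y_n)|^8\le\mathbb E(1+|\rho(Z_{t_n})|)^8+CR^8\,\mathbb P\big(|\tilde\rho(Y_n)-\rho(Z_{t_n})|>1\big)\le C.$$
By Lemma 3.3, each multiplication of level $l$ thus has error $O_2(\delta_l)$. The $E_I$ of one level have essentially disjoint supports, so level $l$ contributes at most $C2^{-l/2}\delta_l$ to the norm. These contributions sum to at most $Cm^{-1/2}$. With Lemma 4.3, the intended outputs give total error at most $C\varepsilon$.

*Size and depth.* The operations on the fine grid have size $O(m)$ and depth $O(\Lambda)$, by (4.1) and Lemma 4.2. One iteration of (4.4) uses a bounded number of circuits from Corollary 3.6, $O(N)$ products, and prefix sums. Recursive doubling computes the prefix sums with size $O(N\Lambda)$ and depth $O(\Lambda)$. There are $\lceil\Lambda\rceil$ iterations and one final evaluation of $\tilde\Psi$ and $\tilde\rho$, which gives the stated bounds.

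*Exceptional events.* Build each of the $O(\Lambda)$ lookup circuits for the law of its intended input. Outside the union of their exceptional events, all computed values are the intended ones, by induction. Remove the thresholds as in Section 3.1, keeping the total failure probability below $\varepsilon^{10}$.

The intended outputs are bounded by $Cm$, so we may clip the actual outputs at this level. As $|\tau_j|\le1$, the exceptional event adds at most $Cmp\,\varepsilon^5\le C\varepsilon$ to the error. ∎

### 4.5 Coefficients of linear growth

*Remark 4.5.* Definition 2.3 does not require bounded coefficients. Boundedness of $\bar\sigma$ allows a logarithmic $R$, and a small power of $1/\varepsilon$ is enough below the critical dimension.

**Corollary 4.6.** *Let $s>\max(1,d/2)$. Consider (1.1) with any fixed initial value and possibly unbounded coefficients such that $\nabla\mu,\nabla\sigma\in C^{s-1}$. Accuracy $\varepsilon$ is attained by an SDEONet of size $O(\varepsilon^{-2})$ and polylogarithmic depth.*

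*Proof.* Take $Z=X$, $h=\varepsilon^{1/s}$, $\gamma=\min(s,3/2)$ and $R=\varepsilon^{-\eta}$, where $0<\eta\le1/4$ and $d/s+d\eta<2$. Taylor's theorem and the moment bounds show that $X$ is admissible. Apply Proposition 4.1 with $D=1$. ∎

This covers every autonomous equation satisfying the smoothness assumptions of [EM], and all three of its test problems.

## 5 Lower bounds

We construct many well separated solutions and show that small SDEONets cannot approximate all of them.

**Lemma 5.1 (Separated solutions).** *For every large integer $n$, the class contains at least $\exp(n^d/8)$ equations whose solutions satisfy $\sup_t\mathbb E|X_t|^4\le C$ and have pairwise distances at least $c\,n^{-\beta}/\log n$.*

The *pseudo-dimension* of a class of real functions is the largest $v$ for which there are points $x_1,\dots,x_v$ and thresholds $y_1,\dots,y_v$ such that $(\mathbf 1_{f(x_i)>y_i})_{i\le v}$ takes all $2^v$ values. We use two known bounds.

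- [AB, Theorem 8.3] For $J\ge S$ polynomials $f_j$ of degree at most $q$ on $\mathbb R^S$, the vector $(\mathbf 1_{f_j>0})_{j\le J}$ takes at most $2(2eJq/S)^S$ values.
- [Ha, Corollary 3] Consider a class of $[0,1]$-valued functions of pseudo-dimension $v$ on a probability space. Every subset that is $\delta$-separated in $L^1$ has at most $e(v+1)(2e/\delta)^v$ elements.

**Lemma 5.2.** *Regard an SDEONet as a real function of time, Brownian path and component index. The SDEONets of size at most $S$ and depth at most $L$ form a class of pseudo-dimension at most $CS\min(S,L)\log S$.*

*Proof.* We adapt the argument of [BMM, BHLM] to the bilinear output. We may assume $L\le S$. There are at most $S^{CS}$ choices of graphs, activations, and input and output lists. Fix one, together with $v\ge S$ points and thresholds, and regard the weights as a point of $\mathbb R^S$.

Partition $\mathbb R^S$ successively by the signs of the pre-activations at the $v$ points, in order of increasing depth. On each cell already constructed, the pre-activations at the next depth are polynomials of degree at most $L+1$ in the weights. On each final cell, the $v$ outputs are polynomials of degree at most $2L+2$.

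At most $L+2$ applications of the first bound above give at most $(CvL)^{S(L+2)}$ output patterns. If all patterns occur, then $2^v\le S^{CS}(CvL)^{S(L+2)}$, and hence $v\le CSL\log S$. ∎

*Proof of Theorem 1.1(i).* Classes (G), (E) and (O) contain $X=W$. Class (U) contains the equation with $F=0$, for which $Q+P=W$. By (2.1), every approximation of $W$ by a function of $t$ and $G$ has squared error at least $d/(6m)$. Therefore $S\ge m\ge c\varepsilon^{-2}$.

Now take $n=\lfloor(\varepsilon\Lambda^2)^{-1/\beta}\rfloor$ in Lemma 5.1, so that the solutions are $c\Lambda\varepsilon$-separated. Suppose that each is within $\varepsilon$ of an SDEONet of size at most $S$ and depth at most $L$.

Clip all components to $[-1/\varepsilon,1/\varepsilon]$. This does not increase the pseudo-dimension. It moves a number $x$ by at most $\varepsilon x^2$, so each clipped SDEONet is within $C\varepsilon$ of its solution. The clipped SDEONets are thus $\varepsilon$-separated in $L^2$. After rescaling their range to $[0,1]$, they are $c\varepsilon^4$-separated in $L^1$.

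The packing bound and Lemma 5.2 give
$$n^d\le C\Lambda\,S\min(S,L)\log S.$$
Either $S\ge\varepsilon^{-\kappa}$ or $\log S\le C\Lambda$. In both cases $S^2\ge\Lambda^{-C}\varepsilon^{-\kappa}$ and $SL\ge\Lambda^{-C}\varepsilon^{-\kappa}$. Averaging the three lower bounds for $S$ proves the claim. ∎

## 6 Conclusion

On the four classes considered, the worst-case size of an SDEONet is, up to logarithms, the cost of reading the noise plus the cost of storing the equation. Depth reduces the storage cost, down to its square root. The noise reduces it too, by one derivative of the force for overdamped dynamics and by half a derivative for underdamped dynamics.

These results concern expressivity. The constructions use large weights and exact arithmetic, and they make no claim about training. The exact logarithmic factors remain open, including whether size $O(\varepsilon^{-2})$ is attainable at $d=4\beta$. We have also not determined the optimal size of strictly layered networks beyond polylogarithmic depth.

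## A Proofs of the main results

### Proof of Proposition 2.4

In each case below, $\bar\sigma$ is bounded and $\bar\mu$ is Lipschitz. Gronwall's lemma and the exponential martingale inequality then give $\mathbb P(|Z_t|>R)\le Ce^{-cR^2}$. This proves condition 3 for $R=\Lambda$. Condition 1 is immediate in each case.

**Class (G).** Take $Z=X$. Since $h^s\le\varepsilon$, Taylor's theorem gives condition 2. Condition 4 holds with $\bar\mu_2=0$.

**Classes (E) and (O).** Class (O) is contained in class (E) with $s=r+1$, so it suffices to treat (E).

We use the Schauder theorem on $\mathbb R^d$ [Kr, Section 4.3]. Let $\vartheta>0$ be non-integer, let $a,v,f\in C^\vartheta$, and let $a$ be symmetric and uniformly positive definite. Then
$$w-\tfrac12a:\nabla^2w-v\cdot\nabla w=f$$
has a unique solution in $C^{\vartheta+2}$, and $\|w\|_{C^{\vartheta+2}}\le C\|f\|_{C^\vartheta}$. The constant depends only on $d$, $\vartheta$, the ellipticity constant and bounds for the norms of $a$ and $v$.

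Put $a=\sigma\sigma^\top$ and
$$\vartheta=\begin{cases}\beta-1,&\beta\notin\mathbb N,\\ \min(r,1/2),&\beta=1,\\ \beta-3/2,&\beta\in\{2,3,\dots\}.\end{cases}$$
For $\lambda\ge1$, solve componentwise
$$\lambda w-\tfrac12a:\nabla^2w-\mu\cdot\nabla w=\mu.$$
The function $w(\cdot/\sqrt\lambda)$ solves an equation of the form above, with coefficients bounded uniformly in $\lambda$ and a right side of norm $O(1/\lambda)$. Hence $\|\nabla w\|_\infty\le C\lambda^{-1/2}$. Fix $\lambda$ so that $w$ is $\frac12$-Lipschitz.

Let $\Psi=(\mathrm{id}+w)^{-1}$ and $Z=X+w(X)$. By Itô's formula,
$$\bar\mu=\lambda\, w\circ\Psi,\qquad\bar\sigma=\big((\mathrm{Id}+\nabla w)\sigma\big)\circ\Psi,\qquad\rho=\sigma\circ\Psi.$$
The functions $\Psi-\mathrm{id}$, $\bar\mu$ and $\rho$ are bounded in $C^\beta$, and $\bar\sigma$ is bounded in $C^{\min(s,\vartheta+1)}$. This gives condition 4. It also gives condition 2, except for $\bar\sigma$ when $\beta\ge2$ is an integer.

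In that case, $\lambda w-\frac12a:\nabla^2w=f$ with $f=\mu+\mu\cdot\nabla w\in C^{\beta-1}$. Mollification at scale $h$ splits $f=f_++f_-$ with
$$\|f_+\|_{C^{\beta-1/2}}\le Ch^{-1/2},\qquad\|f_-\|_{C^{\beta-3/2}}\le Ch^{1/2}.$$
Since $a\in C^\beta$, the Schauder theorem applies to both parts. It gives $\nabla w=g_++g_-$ with $\|g_\pm\|_{C^{\beta\pm1/2}}\le Ch^{\mp1/2}$. By Taylor's theorem, $\nabla w$ is within $Ch^\beta$ of a polynomial of bounded degree on every cube of side $O(h)$. The same then holds for the Lipschitz function $g=(\mathrm{Id}+\nabla w)\sigma$.

On an $h$-cube, replacing $\Psi$ by its Taylor polynomial changes $g\circ\Psi$ by $O(h^\beta)$. That polynomial maps the cube into a cube of side $O(h)$, on which we replace $g$ by a polynomial. Hence $\bar\sigma$ is $h$-admissible.

**Class (U).** Let $\psi_k$ be the multilinear nodal functions of the grid $h\mathbb Z^d$. Let $T_k$ be the Taylor polynomial of $F$ at $hk$ of degree $\lceil r\rceil-1$, and put $F^0=\sum_k\psi_kT_k$. Then $F-F^0=\sum_k\psi_k(F-T_k)$ has supremum norm $O(h^r)$ and Lipschitz constant $O(h^{r-1})$.

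On each $h$-cube, with local coordinate $z\in[0,1)^d$, add to $F^0$ the mean of $F-F^0$ times $\prod_i6z_i(1-z_i)$. This product has mean one and vanishes on the boundary. The resulting function $F_h$ has the following properties:

- it is a polynomial of bounded degree on each $h$-cube;
- $\|F_h\|_{C^1}\le C$ and $\|F-F_h\|_\infty\le Ch^r$;
- $F-F_h$ has mean zero on each $h$-cube.

Let $Z$ solve (1.2) with force $F_h$. By (2.2) and Lemma 2.1,
$$\|X-Z\|\le Ch^{r+1/2}\sqrt{\log(1/h)}\le C\varepsilon.$$
The process $Z$ is admissible with $\Psi=\mathrm{id}$. Indeed, its diffusion coefficient is constant, and its drift is a linear function $\bar\mu_1$ plus $\bar\mu_2(q,p)=(0,F_h(q))$. Condition 4 holds because the increments of the position are $O_2(|t-u|)$. ∎

### Proof of Lemma 3.4

For a bit $b$ and $|v|\le B$ we have $bv=\operatorname{ReLU}(v+B(2b-1))-Bb$. Comparing two keys and exchanging the attached values therefore has bounded cost.

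Number all items, records first, and give each request the value $0$. Sort by key, breaking ties by number, with Batcher's sorting network [Ba]. It has $O(n\log^22n)$ comparators and depth $O(\log^22n)$.

For $u=0,\dots,\lceil\log_22n\rceil$, let every item copy the value of the item $2^u$ places earlier if their keys agree. After step $u$, the first $2^{u+1}$ items of each run of equal keys hold the value of its first item. Finally, sort by number. ∎

### Proof of Lemma 3.5

Division with remainder of $y\in[0,2^uq)$ by a fixed integer $q$ takes $u$ steps of comparison and subtraction. It therefore has size and depth $O(u)$.

**Storage.** Pad the table with zeros and write each address as $iD+j$, with $i<\lceil M/D\rceil$ and $0\le j<D$. Create $\Sigma=D\lceil2N/D\rceil$ slots, divided into consecutive groups of $D$. Choose independent uniform offsets $z_i\in\{0,\dots,\Sigma-1\}$, and assign the address $(i,j)$ to the slot $(z_i+j)\bmod\Sigma$. Its position within its group is $k(i,j)=(z_i+j)\bmod D$. For fixed $i$, this is a bijection in $j$.

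Take distinct primes $q_0,\dots,q_{D-1}$ in $(2^b,2^{Cb})$, which exist by Chebyshev's estimate, and let $\Pi$ be their product. The Chinese remainder theorem gives integers $a_i,u_k\in[0,\Pi)$ with
$$a_i\equiv\mathsf T(iD+j)\pmod{q_{k(i,j)}}\quad\text{for all }j,\qquad u_k\equiv\mathbf 1_{k=k'}\pmod{q_{k'}}\quad\text{for all }k'.$$

**Circuit.** The circuit proceeds in four steps, using Lemma 3.4 in steps 1, 2 and 4.

1. Each query computes $(i,j)$, fetches $z_i$ and $a_i$ from $\lceil M/D\rceil$ constant records, and computes its slot.
2. Each slot fetches the address and the number $a_i$ of the first query assigned to it, or zeros if there is none. Call that query the owner of the slot.
3. A group whose slots hold $a^{(0)},\dots,a^{(D-1)}$ forms the single number $y=\sum_ku_ka^{(k)}$ and computes $y\bmod q_k$ for every $k$. Since $y\equiv a^{(k)}\pmod{q_k}$, this residue is the table entry wanted by the owner of slot $k$.
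4. Each query fetches the residue and the owner's address from its slot. It returns the residue if that address equals its own, and $0$ otherwise.

**Cost.** In step 3 we have $y<D\Pi^2$, so reduction modulo $\Pi$ costs $O(Db)$. Arrange the primes in a balanced binary tree. At each node, reduce the remainder of the parent modulo the product of the primes below the node. A node above $D'$ primes costs $O(D'b)$. One group thus needs size $O(Db^2)$ and depth $O(Db)$. As $\Sigma\le2N+D$, the four steps have size $O((N+D+M/D)b^2)$ and depth $O(Db^2)$.

**Success probability.** Each query returns its entry or $0$. It returns its entry unless a different queried address has the same slot. Distinct addresses with the same $i$ never share a slot, and all other pairs do so with probability $1/\Sigma$. For fixed addresses, a given query therefore fails with probability at most $1/2$.

Run $2b$ independent copies and take the maximum of their answers. The probability that some query fails is at most $N2^{-2b}\le2^{-b}$. By Fubini's theorem, some fixed choice of offsets achieves this bound for the given law of the addresses. ∎

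### Proof of Lemma 4.4

Measurability follows from (4.4) by induction.

**Consistency.** Write $\underline t=t_n$ for $t\in[t_n,t_{n+1})$. Then
$$Z_{t_n}-Z_0-\sum_{n'<n}\Xi_{n'}(Z_{t_{n'}})=\int_0^{t_n}\big(\bar\mu(Z_t)-\bar\mu(Z_{\underline t})\big)dt+\sum_j\int_0^{t_n}\mathcal R_j(t)\,dW^j_t,\tag{A.1}$$
where
$$\mathcal R_j(t)=\bar\sigma_j(Z_t)-\bar\sigma_j(Z_{\underline t})-\sum_i\Gamma_{ij}(Z_{\underline t})(W^i_t-W^i_{\underline t}).$$
We claim that (A.1) is $O_2(H^{\gamma/2})$, and hence $O_2(\varepsilon)$. For $\gamma=1$, this follows from the Lipschitz bounds and $|\Gamma(x)|\le C(1+|x|)$.

For $\gamma>1$, Taylor's theorem gives
$$\Gamma_{ij}=(\nabla\bar\sigma_j)\bar\sigma_i+O\big(H^{(\gamma-1)/2}|\bar\sigma|^\gamma\big).$$
Expanding $\bar\sigma_j(Z_t)$ at $Z_{\underline t}$ and using (2.3), we obtain $\mathcal R_j=O_2(H^{\gamma/2})$. In the same way,
$$\bar\mu(Z_t)-\bar\mu(Z_{\underline t})=(\nabla\bar\mu_1\,\bar\sigma)(Z_{\underline t})(W_t-W_{\underline t})+O_2(H^{\gamma/2}).$$
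The integrals of the first term over successive steps are martingale differences with variance $O(H^3)$. Their sum is $O_2(H)$, which proves the claim.

**Stability.** Let $x$ be $Z_{t_n}$ or $Z_{t_n}+\sqrt H\bar\sigma_i(Z_{t_n})$. Condition 3, the choice of $C_0$ and the Cauchy–Schwarz inequality give
$$\mathbb E|x-\pi x|^2\le C\,\mathbb E\big[(1+|Z_{t_n}|)^2\mathbf 1_{|Z_{t_n}|>R}\big]\le C\varepsilon^2.\tag{A.2}$$
Put $y=Y_n^\nu$, $z=Z_{t_n}$ and $e_n^\nu=\mathbb E|y-z|^2$. Applying (3.1) and (A.2), twice in the case of $\Gamma$, yields
$$\mathbb E|\tilde\mu(y)-\bar\mu(z)|^2+\mathbb E|\tilde\sigma(y)-\bar\sigma(z)|^2+H\,\mathbb E|\tilde\Gamma(y)-\Gamma(z)|^2\le C(e_n^\nu+\varepsilon^2).$$

Apart from its drift term, $\tilde\Xi_n(y)-\Xi_n(z)$ equals
$$(\tilde\sigma(y)-\bar\sigma(z))\Delta_n+\sum_{i,j}\Big[(\tilde\Gamma_{ij}(y)-\Gamma_{ij}(z))\tilde A_n^{ij}+\Gamma_{ij}(z)(\tilde A^{ij}_n-A^{ij}_n)\Big].$$
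By Lemma 4.2, these are martingale differences in $n$ with second moments at most $CH(e_n^\nu+\varepsilon^2)$. We sum them by orthogonality and bound the drift terms by the Cauchy–Schwarz inequality. Together with (4.3) and (A.1), this gives
$$e_n^{\nu+1}\le C\varepsilon^2+CH\sum_{n'<n}e_{n'}^\nu.$$
Since $e^0_n\le C$, induction on $\nu$ shows that
$$e_n^\nu\le C\varepsilon^2e^{Ct_n}+C\frac{(Ct_n)^\nu}{\nu!}.$$
For $\nu=\lceil\Lambda\rceil$ the right side is $O(\varepsilon^2)$. A final application of (3.1) and (A.2) to $\Psi$ and $\rho$ completes the proof. ∎

### Proof of Lemma 5.1

Put $h=1/n$ and $\eta=1/\log n$, and fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$. For signs $\theta$ indexed by $(\mathbb Z/n\mathbb Z)^d$, define the $\mathbb Z^d$-periodic function
$$\zeta_\theta(x)=\sum_{k\in\mathbb Z^d}\theta_{k\bmod n}\,\zeta(x/h-k).$$
It satisfies $\|\nabla^j\zeta_\theta\|_\infty\le Ch^{-j}$ and $\|\nabla^j\zeta_\theta\|_{C^\alpha}\le Ch^{-j-\alpha}$ for fixed $j$ and $\alpha$.

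By Hoeffding's inequality and greedy selection, there are at least $\exp(n^d/8)$ sign vectors that pairwise differ in at least $n^d/4$ places. For any two of them,
$$ch^{-j}\le\|\nabla^j(\zeta_\theta-\zeta_{\theta'})\|_{L^2([0,1]^d)}\le Ch^{-j},\qquad j=1,2.\tag{A.3}$$
The perturbations below have norm $O(\eta)$ in the relevant Hölder space, so the equations belong to the class for large $n$. The fourth moment bound follows from the boundedness of $\mu$, $\sigma$ and $F$.

**Classes (G), (E) and (O).** Put
$$w_\theta=\eta h^{\beta+2}\nabla\zeta_\theta,\qquad g_\theta=\nabla w_\theta.$$
Then $\|g_\theta\|_\infty\le C\eta h^\beta$, and $g_\theta$ is $C\eta$-Lipschitz because $\beta\ge1$. We use one of two families.

- In class (G), and in class (E) with $\beta=s$, take $\mu=0$ and $\sigma=\mathrm{Id}+g_\theta$.
- In the remaining cases $\beta=r+1$. Take $\sigma=\mathrm{Id}$ and $V=\frac12\eta h^{\beta+2}\Delta\zeta_\theta$, so that $\mu=-\nabla V=-\frac12\Delta w_\theta$.

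In the second family, Itô's formula for $w_\theta(X_t)$ gives
$$X_t=W_t+\int_0^tg_\theta(X_u)\,dW_u+\int_0^t(g_\theta\mu)(X_u)\,du-w_\theta(X_t)+w_\theta(0).$$
The last three terms are $O(\eta^2h^{\beta+r}+\eta h^{\beta+1})=O(\eta^2h^\beta)$. In the first family the same identity holds without them.

In both cases, therefore, $X_t-W_t=O_2(\eta h^\beta)$. The Lipschitz bound on $g_\theta$ now gives
$$X^\theta_t=W_t+\int_0^tg_\theta(W_u)\,dW_u+O_2(\eta^2h^\beta).$$
By Itô's isometry, the squared distance between two of these stochastic integrals is
$$\int_0^1(1-u)\,\mathbb E|(g_\theta-g_{\theta'})(W_u)|^2\,du.$$
For $u\in[\frac14,\frac12]$, the density of $W_u$ is bounded below on $[0,1]^d$. By (A.3), the integral is at least $c\eta^2h^{2\beta}$. Hence $\|X^\theta-X^{\theta'}\|\ge c\eta h^\beta$ for large $n$.

**Class (U).** Take $F_\theta=\eta h^{r+1}\nabla\zeta_\theta$. This force has mean zero on every $h$-cube, is bounded by $C\eta h^r$, and is $C\eta$-Lipschitz. Let $(Q^0,P^0)$ be the centred Gaussian solution for $F=0$. By (2.2) and Lemma 2.1, $Q^\theta_t-Q^0_t=O_2(\eta^{1/2}h^\beta)$. Adding the two equations in (1.2), we obtain
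$$Q^\theta_t+P^\theta_t=W_t+\int_0^tF_\theta(Q^0_u)\,du+O_2(\eta^{3/2}h^\beta).\tag{A.4}$$

Put $g=F_\theta-F_{\theta'}$ and $J_t=\int_0^tg(Q^0_u)\,du$. Fix $t\in[\frac14,\frac12]$, and let $U_u=Q^0_{t+u}-Q^0_t$ for $0\le u\le\frac12$. The process $U$ is determined by $P^0_t$ and the increments of $W$ after time $t$.

The Gaussian vector $(Q^0_t,P^0_t)$ is nondegenerate, with covariance continuous in $t$. Given $P_t^0$ and the later increments, $Q^0_t$ is therefore Gaussian with covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. Its conditional density modulo $\mathbb Z^d$ is thus at least $c$. By periodicity and Parseval's identity,
$$\mathbb E|J_{t+1/2}-J_t|^2\ge c\sum_{\xi\in\mathbb Z^d}|\hat g(\xi)|^2\int_0^{1/2}\!\!\int_0^{1/2}\mathbb E\,e^{2\pi i\xi\cdot(U_u-U_v)}\,du\,dv.$$

The vector $U_u-U_v$ is centred Gaussian with variance $O(|u-v|^2)$. The expectation is therefore real and at least $\exp(-C|\xi|^2|u-v|^2)$, so the double integral is at least $c/(1+|\xi|)$. Two applications of the Cauchy–Schwarz inequality and (A.3) give, with norms on $[0,1]^d$,
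$$\mathbb E|J_{t+1/2}-J_t|^2\ge c\sum_\xi\frac{|\hat g(\xi)|^2}{1+|\xi|}\ge c\,\frac{\|g\|_{L^2}^3}{\|g\|_{H^1}}\ge c\,\eta^2h^{2r+1}.$$

Integration over $t\in[\frac14,\frac12]$ shows that $\|J\|\ge c\eta h^\beta$. The remainder in (A.4) is of smaller order, so $\|X^\theta-X^{\theta'}\|\ge c\eta h^\beta$ for large $n$. ∎
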